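\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\sU}{\mathsf U}
\newcommand{\sD}{\mathsf D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\tg}{\tilde\gamma}

\begin{document}

\begin{center}
{\large\bf THE AREA OF A NON-HERMITIAN SPECTRUM:\\
a Brunn--Minkowski inequality and an H-theorem\\ for the addition formalism}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much room the eigenvalues of a sum of non-Hermitian random matrices need. We work at $N=\infty$, with independent summands of bounded norm that are invariant under left and right multiplication by unitary matrices. In precise terms, we study Brown measures of sums of $*$-free bounded $R$-diagonal operators. Let $A(s)$ be the least area of a set that holds a fraction $s$ of the eigenvalues. We prove that $A_{\phi_1+\phi_2}(s)\ge A_{\phi_1}(s)+A_{\phi_2}(s)$ for every $s$, with equality for Gaussian summands, and we extend this to overlapping partial sums. It follows that the ordinary Boltzmann entropy of the eigenvalue density, and each of its R\'enyi entropies, obeys the entropy power inequality with constant one. For identically distributed summands, all these entropies are nondecreasing along the central limit theorem, and the total variation distance to Ginibre's disk is nonincreasing. The area inequality is false for the ordinary convolution of planar densities, and also for free summands that are merely circularly symmetric.
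\end{abstract}

\section{Introduction}

A good deal is known about the eigenvalues of $N\times N$ complex matrices drawn from
\begin{equation}\label{prob}
P(\phi)=\frac1Z\,e^{-N\,{\rm tr}\,V(\phi^\dagger\phi)} .
\end{equation}
For linear $V$ and large $N$ they cover a disk uniformly \cite{gin}. For polynomial $V$, Feinberg and Zee \cite{fz} found that they cover a disk or an annulus. They also developed an addition formalism for such matrices (see also \cite{janik}), and deduced that the normalized sum of many of them has Ginibre's disk as its spectrum. The limiting densities are now understood as Brown measures of $R$-diagonal operators \cite{hl}. Under regularity assumptions on the singular values, the eigenvalues are known to converge to these measures \cite{gkz,rv}.

There is a peculiar feature of this central limit theorem. The squared outer radius of the spectrum equals the variance $\Gamma_2=\langle\frac1N{\rm tr}\,\phi^\dagger\phi\rangle$. For identically distributed summands it therefore stays fixed as terms are added to the normalized sum. The eigenvalues resemble a gas in a container of fixed size, which they end up filling evenly. It is natural to ask whether this gas obeys a second law. Does the plain Boltzmann entropy $-\int\rho\log\rho\,d^2z$ of the eigenvalue density grow at every step? And is there a law of this kind for two arbitrary summands? For Hermitian matrices there is no such second law, since the semicircle does not maximize the Boltzmann entropy at fixed variance.

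In this paper we answer both questions affirmatively, for the $N=\infty$ densities of independent, bounded, bi-unitarily invariant summands. The underlying fact is geometric. Let $A_\phi(s)$ be the least area of a set containing a fraction $s$ of the eigenvalues of $\phi$. We show that
\begin{equation}\label{main}
A_{\phi_1+\phi_2}(s)\ \ge\ A_{\phi_1}(s)+A_{\phi_2}(s),\qquad 0\le s\le1 .
\end{equation}
At $s=1$ this compares the areas of three rings, in the manner of the Brunn--Minkowski inequality. As $s\to0$ it says that the reciprocal of the peak density is superadditive. For the entropy it gives
\begin{equation}
e^{h(\phi_1+\phi_2)}\ge e^{h(\phi_1)}+e^{h(\phi_2)},\qquad h=-\int\rho\log\rho\,d^2z .
\end{equation}
When the entropies are finite, equality holds only for two Gaussian summands. The same inequality holds for every R\'enyi entropy.

The models for these statements come from information theory. They are the entropy power inequality of Shannon and Stam \cite{stam}, the monotonicity of entropy along the central limit theorem \cite{abbn}, and the extension to overlapping partial sums \cite{mb}. In that setting the analog of (\ref{main}) is false (see the Appendix), and R\'enyi entropies need not be monotone \cite{bm}. Free and finite free versions of the entropy inequalities are known \cite{sv,sh,gss}. They concern Voiculescu's entropy or its finite analog, a logarithmic energy of real spectra, and not a density in the complex plane. Monotonicity of a logarithmic energy in the size $N$ was studied in \cite{cdy}.

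The convolution of Brown measures used here was made explicit in \cite{kt}. Its powers, its central limit theorem and its infinitely divisible laws are studied in \cite{cor,kargin,kpz}. The closest inequalities that we know are the following two. Zhong \cite{zhong} proved that $\rho\le1/(\pi\Gamma_2)$ for the sum of an arbitrary operator and a free circular one of variance $\Gamma_2$. O'Rourke and Steinerberger \cite{os} used Hardy's inequality to prove linear stability for a flow of polynomial roots, which was later identified with the flow of convolution powers \cite{cor}. We have not found (\ref{main}), or its consequences for entropy, in the literature.

Our method is to sweep the spectrum of the sum from the outside inward. The addition formalism then assigns a moving circle to each summand, and the area swept by the sum splits into contributions from the summands. If all the circles shrink, each contribution is a weighted average, and (\ref{main}) follows quickly. However, some circles may turn around and expand. This always happens if the sum has a hole, and it produces negative weights. The main work, in Section 4, is to remove these weights by exchanging area between pairs of times. Sections 2 and 3 set up the formalism, and Sections 5 and 6 draw the conclusions.

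\section{The Area Occupied by the Eigenvalues}

All our statements are made at $N=\infty$. Thus $\phi$ denotes a nonzero bounded operator in a von Neumann algebra with a faithful normal tracial state. We assume that $\phi$ is \emph{$R$-diagonal}: it has the $*$-distribution of a Haar unitary times a positive operator that is $*$-free from it. This is the large $N$ form of bi-unitary invariance, and independence becomes $*$-freeness. The limit of the Gaussian ensemble is called \emph{circular}. By the eigenvalue distribution of $\phi$ we mean its Brown measure $\mu$.

Let $\nu$ be the distribution of $\phi^\dagger\phi$, and let $\Gamma_2=\int\sigma\,d\nu(\sigma)$. For $\omega>0$ put
\begin{equation}\label{defs}
g(\omega)=\int\frac{\omega\,d\nu(\sigma)}{\omega^2+\sigma},\qquad
\gamma=\omega g,\qquad p=1-\gamma,\qquad w=\frac1{g^{2}} .
\end{equation}
Here $-ig(\omega)$ is the Green's function, at $i\omega$, of the symmetrized distribution of singular values. The function $\gamma(\omega)$ has a positive derivative and maps $(0,\infty)$ onto $(\nu\{0\},1)$. Define $Q$ on this interval by
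\begin{equation}\label{master}
Q(\gamma)=\omega^2\,\frac{1-\gamma}{\gamma}=p\,\gamma\,w ,
\end{equation}
and set $Q=0$ on $(0,\nu\{0\}]$. The theorem of Haagerup and Larsen \cite{hl} states that $\mu$ is the law of $\sqrt{Q(\gamma)}\,e^{i\vartheta}$, where $\gamma\in(0,1)$ and $\vartheta\in(0,2\pi)$ are independent and uniform. Equation (\ref{master}) is the equation of \cite{fz} for the integrated density, with $Q=|z|^2$. We use $\gamma$ as a \emph{label} for the circle $|z|^2=Q(\gamma)$.

We shall need one convexity property. Let $T=\omega^2$, $F_k=\int(T+\sigma)^{-k}d\nu(\sigma)$ and $H=1/F_1$. Then
\begin{equation}\label{TH}
T=\gamma^2w,\qquad H=\gamma w,\qquad Q=H-T ,
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{concave}
\frac{dH}{dT}=\frac{F_2}{F_1^2}\ge1,\qquad
\frac{d^2H}{dT^2}=-2\,\frac{F_1F_3-F_2^2}{F_1^3}\le0 .
\end{equation}
In particular $Q$ is nondecreasing. It is absolutely continuous, and runs from the squared inner radius $Q(0)$ to $Q(1)=\Gamma_2$. We introduce
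\begin{equation}\label{uq}
u=\frac{dQ}{d\gamma}\ge0,\qquad q=\frac Q\gamma=p\,w .
\end{equation}
Thus $\pi u=1/\rho$ is the \emph{local} area per eigenvalue on a circle. The quantity $\pi q$ is the \emph{mean} area per eigenvalue inside that circle, the hole included.

For $0\le s\le1$ define
\begin{equation}
A_\phi(s)=\inf\{\,{\rm area}(B):\ B\subset\mathbb C\ \text{Borel},\ \mu(B)\ge s\,\}.
\end{equation}
Suppose that $B$ contains a fraction $f(\gamma)$ of the circle labeled $\gamma$. Then $\mu(B)=\int f$ and ${\rm area}(B)\ge\pi\int fu$, with equality for $B$ inside the support of $\mu$. The best choice is to take the labels where $u$ is smallest. Hence
\begin{equation}\label{bath}
A_\phi(s)=\pi\inf_{0\le f\le1,\ \int f=s}\ \int_0^1 fu\,d\gamma
=\pi\inf_{|E|=s}\ \int_E u\,d\gamma .
\end{equation}
So $A_\phi$ is convex, and $A_\phi(s)\le\pi\Gamma_2s$. For circular $\phi$ we have $Q=\Gamma_2\gamma$, and this bound is attained.

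The entropy power of order $\alpha$ is $\cN_\alpha=(\int\rho^\alpha d^2z)^{1/(1-\alpha)}$, with the limiting value $\cN_1=e^h$. In terms of labels, $\cN_\alpha(\phi)=\pi M_\alpha(u)$, where
\begin{equation}\label{means}
M_\alpha(u)=\Big(\int_0^1u^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad
M_1(u)=\exp\int_0^1\log u .
\end{equation}
We take (\ref{means}) as the definition, so that singular $\mu$ are covered as well. The extreme cases are the area of the support, $\cN_0=A_\phi(1)$, and the reciprocal of the peak density, $\cN_\infty=\lim_{s\to0}A_\phi(s)/s$.

\section{The Addition Formalism in Terms of Areas}

Let $\phi_1,\dots,\phi_K$, with $K\ge2$, be $*$-free, nonzero, bounded and $R$-diagonal. For a nonempty set $J$ of indices let $\phi_J=\sum_{j\in J}\phi_j$. A subscript $J$ marks the quantities of Section 2 for $\phi_J$. Quantities without a subscript refer to the full sum $\phi$.

We use two known results. First, $\phi_J$ is $R$-diagonal, and its symmetrized singular value distribution is the free additive convolution of those of its summands \cite{hl}. Second, the Green's function of a free convolution is the Green's function of either factor, composed with a unique analytic self-map of the upper half plane that is asymptotic to the identity at infinity \cite{sub}. For symmetric distributions, uniqueness forces this map to preserve the imaginary axis. So there are positive real-analytic functions $\omega_J(\omega)$ with
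\[
g_J(\omega_J(\omega))=g(\omega),\qquad\omega>0 .
\]
Additivity of the self-energy (the $R$-transform) reads
\[
\frac1g-\omega_J=\sum_{j\in J}\Big(\frac1g-\omega_j\Big).
\]
It holds for large $\omega$, and hence for all $\omega>0$ by analyticity. Multiplying by $g$, we find that all partial sums share the same $w$, and that
\begin{equation}\label{add}
p_J=\sum_{j\in J}p_j,\qquad q_J=p_Jw=\sum_{j\in J}q_j .
\end{equation}
In words, the addition formalism says that \emph{the mean area per eigenvalue is additive}, on suitably matched circles.

We use $t=p=1-\gamma$ as a time, and denote $d/dt$ by a dot. It ranges over $(0,t_*)$, where $t_*=1-\nu\{0\}$. All of $w,p_J,\gamma_J,q_J$ and $u_J=u_J(\gamma_J)$ are real-analytic functions of $t$. We have $p_J>0$, and as $t\to0$ we have $p_J\to0$ and $w\to\infty$. Differentiating $Q_J(\gamma_J)=p_J\gamma_Jw$ gives the equation of motion
\begin{equation}\label{motion}
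c_J\,\dot p_J=-p_J\gamma_J\,\frac{\dot w}{w},\qquad
c_J\equiv\frac{u_J}{w}+1-2p_J\ \ge\ 1-2p_J .
\end{equation}
For later use we note that
\begin{equation}\label{uminusq}
u_J-q_J=w\,(c_J-\gamma_J).
\end{equation}

If $t_*<1$, the sum has a kernel, and we extend the motion as follows. As $t\to t_*$ we have $w=\omega^2/\gamma^2\to0$, so $Q_J(\gamma_J)\to0$, while $\gamma_J\ge1-t_*$. Hence $\gamma_J\to\nu_J\{0\}>0$. For $t_*\le t<1$ we freeze $\gamma_J$ at this value, so that $\dot p_J=0$ and $q_J=u=0$. This last interval takes no part in the exchanges of Section 4.

Next we differentiate $Q=\gamma\sum_jq_j$, using $dq_J/d\gamma_J=(u_J-q_J)/\gamma_J$. The result is
\begin{equation}\label{v0}
u=\sum_{j}v^0_j,\qquad
v^0_J\equiv\sum_{j\in J}v^0_j=-\frac d{dt}(\gamma q_J)=\theta_Ju_J+(1-\theta_J)\,q_J ,
\end{equation}
where $\theta_J=\gamma\dot p_J/\gamma_J$.

It is useful to regard $v_J^0$ as an average over labels. Let $\sD_b$ be the unit point mass at $b$, and let $\sU_b$ be the uniform probability measure on $(0,b)$. Any finite linear combination $\Pi$ of such measures has a constant density $\Pi'(0)$ near $0$. We define its area by
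\begin{equation}\label{areaf}
\cA_J(\Pi)=\int u_J\,d\Pi+Q_J(0)\,\Pi'(0).
\end{equation}
This is linear in $\Pi$, with $\cA_J(\sD_b)=u_J(b)$ and $\cA_J(\sU_b)=q_J(b)$. For $\Pi\ge0$ we have $\cA_J(\Pi)\ge\int u_J\,d\Pi$. Now (\ref{v0}) says that $v_J^0=\cA_J(\Lambda_J^t)$, where
\begin{equation}\label{Lambda}
\Lambda^t_J=\theta_J\,\sD_{\gamma_J}+(1-\theta_J)\,\sU_{\gamma_J}
=-\frac d{dt}\big(\gamma\,\sU_{\gamma_J}\big).
\end{equation}
The derivative is understood against bounded continuous test functions. We show below that $|\theta_J|\le1$. Since $\gamma\,\sU_{\gamma_J}$ runs from $\sU_1$ to $0$, integration gives
\begin{equation}\label{total}
\int_0^1\Lambda^t_J\,dt=\sU_1 .
\end{equation}
So every label of $\phi_J$ is used exactly once in total. The only obstacle to an averaging argument is that $\theta_J$ may be negative.

\section{Sharing the Area among the Summands}

The function $w(t)$ is analytic and not constant on $(0,t_*)$, so its critical points are isolated. We call a time \emph{forward} if $\dot w<0$, and \emph{retrograde} if $\dot w>0$. If $\phi$ has a hole, then $w=Q/[t(1-t)]$ diverges at both ends, and retrograde times must occur. Our aim in this section is the following statement.

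\medskip\noindent
{\bf Sharing Lemma.} {\it There are functions $v_1,\dots,v_K$ of $t\in(0,1)$ with $\sum_jv_j=u$, with the following property. For every nonempty proper set $J$ of indices there is a measurable family of probability measures $\Pi^t_J$, each a finite combination of measures $\sD_b$ and $\sU_b$, such that
\begin{itemize}
\item[(a)] $\int_0^1\Pi_J^t\,dt=\sU_1$;
\item[(b)] $v_J\equiv\sum_{j\in J}v_j$ equals $\cA_J(\Pi^t_J)$ for almost every $t$;
\item[(c)] at almost every forward time, $\Pi^t_J$ dominates a positive multiple of $\sU_{\gamma_J(t)}$.
\end{itemize}}

\subsection{Forward and Retrograde Motion}

Split the indices into two nonempty complementary sets $I$ and $J$. Then $p_I+p_J=t<1$, $\dot p_I+\dot p_J=1$ and $\gamma=\gamma_I-p_J$. Consequently
\begin{equation}\label{oneminus}
1-\theta_I=\dot p_J+\frac{p_J}{\gamma_I}\,\dot p_I ,
\end{equation}
and likewise with $I$ and $J$ interchanged.

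Consider a time with $\dot w\ne0$. By (\ref{motion}), none of $c_I,c_J,\dot p_I,\dot p_J$ vanishes. If $c_I$ and $c_J$ are both positive, then $\dot p_I$ and $\dot p_J$ have the same sign. They are then both positive, and the time is forward.

Suppose instead that $c_I<0$. Then $\frac12<p_I<\gamma_J$, so $c_J\ge2\gamma_J-1>0$. Since $\xi/(2\xi-1)$ decreases for $\xi>\frac12$, equation (\ref{motion}) gives
\begin{equation}\label{speeds}
\frac{|\dot p_I|}{\gamma_I}\ \ge\ \frac{p_I}{2p_I-1}\,\frac{|\dot w|}w\ >\
\frac{\gamma_J}{2\gamma_J-1}\,\frac{|\dot w|}w\ \ge\ \frac{|\dot p_J|}{p_J}.
\end{equation}
As $\gamma_I>p_J$, we get $|\dot p_I|>|\dot p_J|$. The two velocities have opposite signs and add up to one. Therefore $\dot p_I>0>\dot p_J$, and the time is retrograde.

We have thus proved a dichotomy.
\begin{itemize}
\item At a forward time both velocities are positive. By (\ref{oneminus}), $\theta_I$ and $\theta_J$ lie in $(0,1)$.
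\item At a retrograde time exactly one of the two sets, say $I$, has $p_I>\frac12$, and $\dot p_I>0>\dot p_J$. By (\ref{oneminus}) and (\ref{speeds}), $0<\theta_I<1$. Substituting $\dot p_I=1+|\dot p_J|$ in (\ref{speeds}) gives $\gamma|\dot p_J|<p_J$, so $-1<\theta_J<0$.
\end{itemize}
This justifies (\ref{total}). If there are no retrograde times, the lemma holds with $v_j=v_j^0$ and $\Pi=\Lambda$. From now on we assume that there are some.

By the dichotomy, any $p_I$ that exceeds $\frac12$ goes on increasing. At a retrograde time some single index $j$ has $\dot p_j>0$, and therefore $p_j>\frac12$. Two indices cannot both have $p_j>\frac12$. So one and the same index $j_0$ serves for all retrograde times.

In each splitting we now let $I$ be the set that contains $j_0$. Then $p_I$ increases on all of $(0,t_*)$, and
\begin{equation}\label{half}
p_J<\tfrac12\quad\text{on all of }(0,t_*).
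\end{equation}
Indeed, until $p_I$ reaches $\frac12$ there are no retrograde times. So $p_J$ increases up to that moment, at which it is still below $\frac12$. Afterwards $p_J<1-p_I<\frac12$.

\subsection{Pairing the Times}

Let $\tilde t$ be a retrograde time at which the value of $w$ is not a critical value. This excludes only countably many times. Its \emph{partner} $t<\tilde t$ is the last earlier time at which $w$ takes the same value. The partner exists because $w\to\infty$ at time $0$. It is a forward time, because $w<w(\tilde t)$ between $t$ and $\tilde t$. Conversely, $\tilde t$ is the first return of $w$ to its value at $t$, so the pairing is one to one. It does not depend on the splitting.

A tilde will mark values at $\tilde t$, and plain symbols will be values at $t$. Put
\[
\lambda=w/|\dot w|\ \text{ at }t,\qquad \tilde\lambda=w/|\dot w|\ \text{ at }\tilde t .
\]
By the implicit function theorem the pairing is locally smooth, with $|dt|/\lambda=|d\tilde t|/\tilde\lambda$. Hence \emph{any modification of the measures $\Lambda$ that preserves $\lambda\Lambda^t+\tilde\lambda\Lambda^{\tilde t}$ for each pair also preserves (\ref{total})}.

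The function $Q_J(1-p)/[p(1-p)]$ is strictly decreasing for $p<\frac12$, wherever it is positive. By (\ref{master}) and (\ref{half}), $p_J$ is therefore determined by $w$. So $p_J,\gamma_J,u_J,q_J$ and $c_J$ have the same values at the two times. With $\delta=\tilde t-t>0$, it follows that
\begin{equation}\label{delta}
\gamma-\tg=\gamma_I-\tg_I=\delta,\qquad \tilde q_I-q_I=w\delta .
\end{equation}
We define three positive speeds,
\[
x=\lambda\,\dot p_I(t),\qquad \tilde x=\tilde\lambda\,\dot p_I(\tilde t),\qquad
y=\lambda\,\dot p_J(t)=-\tilde\lambda\,\dot p_J(\tilde t).
\]
The two expressions for $y$ agree by (\ref{motion}). Note that $\tilde x-y=\tilde\lambda>0$. Equations (\ref{motion}) and (\ref{uminusq}) give
\begin{equation}\label{gaps}
y\,(u_J-q_J)=w\gamma_J\,(p_J-y),\qquad
\tilde x\,(\tilde q_I-\tilde u_I)=w\tg_I\,(\tilde x+\tilde p_I).
\end{equation}

We now use the concavity (\ref{concave}) for $\phi_I$. By (\ref{TH}), the two times give the points $(\gamma_I^2w,\gamma_Iw)$ and $(\tg_I^2w,\tg_Iw)$ on the graph of $H_I(T)$. The chord between them has slope $1/(\gamma_I+\tg_I)$. The tangent slopes are the values of $\dot H/\dot T$ at the two times. Concavity therefore gives
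\[
\frac{x+\gamma_I}{\gamma_I\,(2x+\gamma_I)}\ \le\ \frac1{\gamma_I+\tg_I}\ \le\
\frac{\tilde x-\tg_I}{\tg_I\,(2\tilde x-\tg_I)} .
\]
The last denominator is positive. Indeed, it equals $-\tilde\lambda\dot T/w$, and $T$ has a positive derivative with respect to $\gamma_I$, which is decreasing. Clearing denominators, we obtain
\begin{equation}\label{key}
x\ge\frac{\gamma_I\tg_I}{\delta},\qquad \tilde x\ge\frac{\gamma_I\tg_I}{\delta}.
\end{equation}

\subsection{The Exchange}

We first repair $\Lambda_J$. The weight of $\sD_{\gamma_J}$ is $\gamma y/\gamma_J$ in $\lambda\Lambda_J^t$, and $-\tg y/\gamma_J$ in $\tilde\lambda\Lambda_J^{\tilde t}$. We set
\begin{equation}
\lambda\Pi^t_J=\lambda\Lambda_J^t-\Xi,\qquad
\tilde\lambda\Pi^{\tilde t}_J=\tilde\lambda\Lambda_J^{\tilde t}+\Xi,\qquad
\Xi=\frac{\tg y}{\gamma_J}\,(\sD_{\gamma_J}-\sU_{\gamma_J}).
\end{equation}
Then $\Pi_J^{\tilde t}=\sU_{\gamma_J}$. At time $t$ the point mass keeps the positive weight $y\delta/\gamma_J$, and the weight of $\sU_{\gamma_J}$ has grown. So both are probability measures, and (c) holds. By (\ref{gaps}), the area moved from $t$ to $\tilde t$ is
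\begin{equation}\label{D}
D_J=\cA_J(\Xi)=\tg\,w\,(p_J-y).
\end{equation}

To keep the total area fixed at each time, we must move the same area from $\tilde t$ to $t$ within the set $I$. By (\ref{oneminus}),
\begin{align}
\lambda\Lambda_I^t&=\frac{\gamma x}{\gamma_I}\,\sD_{\gamma_I}+m\,\sU_{\gamma_I},
& m&=\frac{p_Jx}{\gamma_I}+y,\label{m1}\\
\tilde\lambda\Lambda_I^{\tilde t}&=\frac{\tg\tilde x}{\tg_I}\,\sD_{\tg_I}+\tilde m\,\sU_{\tg_I},
& \tilde m&=\frac{p_J\tilde x}{\tg_I}-y>0 .\label{m2}
\end{align}
We look for a signed measure $\Theta$ of total mass zero, with $\cA_I(\Theta)=D_J$, such that
\[
\lambda\Pi_I^t=\lambda\Lambda_I^t+\Theta\qquad\text{and}\qquad
\tilde\lambda\Pi_I^{\tilde t}=\tilde\lambda\Lambda_I^{\tilde t}-\Theta
\]
are both nonnegative. There are two cases, according to the sign of $D_J$.

\medskip\noindent{\it Case 1: $y\le p_J$.} Take
\[
\Theta=\epsilon\,(\sU_{\tg_I}-\sU_{\gamma_I}),\qquad \epsilon=\frac{\tg\,(p_J-y)}{\delta}\ge0 .
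\]
By (\ref{delta}), $\cA_I(\Theta)=\epsilon w\delta=D_J$. We have $\epsilon<p_J\tg_I/\delta$. On the other hand, (\ref{key}) gives
\[
m>\frac{p_J\tg_I}{\delta},\qquad
\tilde m\ge\frac{p_J\gamma_I}{\delta}-p_J=\frac{p_J\tg_I}{\delta}.
\]
So $\epsilon<m$ and $\epsilon<\tilde m$. Both measures are nonnegative, and (c) holds.

\medskip\noindent{\it Case 2: $y>p_J$.} Take
\[
\Theta=\epsilon\,(\sD_{\tg_I}-\sU_{\tg_I}),\qquad
\epsilon=\frac{\tg\tilde x}{\tg_I}\cdot\frac{y-p_J}{\tilde x+\tilde p_I}>0 .
\]
By (\ref{gaps}), $\cA_I(\Theta)=\epsilon(\tilde u_I-\tilde q_I)=D_J$. Since $y<\tilde x$, the number $\epsilon$ is smaller than the weight of the point mass in (\ref{m2}). So $\Pi_I^{\tilde t}\ge0$.

For the time $t$ we use two elementary facts. One is $\tg=\tg_I-p_J\le\tg_I\gamma_J$. The other is $\gamma_J(y-p_J)\le yp_J$, which follows from (\ref{gaps}) and $u_J\ge0$. Together with $p_J<\tg_I$ and $y<m$, they give
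\[
\epsilon<\frac{\tg}{\tg_I}\,(y-p_J)\le\gamma_J\,(y-p_J)\le y\,p_J<y\,\tg_I<m\,\frac{\tg_I}{\gamma_I}.
\]
Now $\sU_{\tg_I}\le(\gamma_I/\tg_I)\,\sU_{\gamma_I}$. Hence $m\,\sU_{\gamma_I}-\epsilon\,\sU_{\tg_I}$ dominates a positive multiple of $\sU_{\gamma_I}$. So $\Pi_I^t\ge0$, and (c) holds again.

\medskip
At unpaired times we put $\Pi=\Lambda$. Property (a) then holds for both $I$ and $J$, by Section 4.2.

It remains to check that the different splittings are consistent. By (\ref{D}), $D_J=\tg w\,[\,p_J-\lambda\dot p_J(t)\,]$, and this is additive in $J$: $D_J=\sum_{j\in J}D_j$. For $j\ne j_0$ define
\[
v_j(t)=v_j^0(t)-D_j/\lambda,\qquad v_j(\tilde t)=v_j^0(\tilde t)+D_j/\tilde\lambda
\]
on each pair, and $v_j=v_j^0$ at unpaired times. Let $v_{j_0}=u-\sum_{j\ne j_0}v_j$. In every splitting we then have $v_J=\cA_J(\Pi_J)$ and $v_I=u-v_J=\cA_I(\Pi_I)$. This is (b), and the Sharing Lemma is proved.

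\section{Superadditivity of Area and of Entropy Power: the Area Theorem}

We can now prove (\ref{main}) in a more general form. Let $\beta_J\ge0$ be weights on the nonempty subsets of $\{1,\dots,K\}$ such that
\begin{equation}\label{beta}
\sum_{J\ni j}\beta_J=1\quad\text{for every }j .
\end{equation}
For $K=2$, unit weights on the two single indices give (\ref{main}).

\medskip\noindent
{\bf Area Theorem.} {\it Let $\phi_1,\dots,\phi_K$ be $*$-free, nonzero, bounded $R$-diagonal operators with sum $\phi$, and let the weights satisfy (\ref{beta}). Then
\begin{align}
A_\phi(s)&\ \ge\ \sum_J\beta_J\,A_{\phi_J}(s), &&0\le s\le1,\label{area}\\
\cN_\alpha(\phi)&\ \ge\ \sum_J\beta_J\,\cN_\alpha(\phi_J), &&0\le\alpha\le\infty.\label{epi}
\end{align}
Both are equalities if all the $\phi_j$ are circular. For $0<\alpha<\infty$, inequality (\ref{epi}) is strict if there is a proper subset $J$ such that $\beta_J>0$, $\cN_\alpha(\phi_J)>0$ and $\phi_J$ is not circular.}

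\medskip
To prove it, note that (\ref{beta}) and the Sharing Lemma give $u=\sum_J\beta_Jv_J$. Here $v_J=u$ for the full set, for which the estimates below are trivial. What follows is the classical averaging argument for majorization \cite{hlp}.

Let $E$ be a set of times of measure $s$. By (a), the measure $\int_E\Pi_J^t\,dt$ has total mass $s$ and a density $f$ with $0\le f\le1$. By (b), (\ref{areaf}) and (\ref{bath}),
\[
\pi\int_Ev_J\,dt\ \ge\ \pi\int_0^1f\,u_J\,d\gamma\ \ge\ A_{\phi_J}(s).
\]
Summing with weights $\beta_J$ and taking the infimum over $E$ proves (\ref{area}). The cases $\alpha=0$ and $\alpha=\infty$ of (\ref{epi}) follow from it.

For $0<\alpha<\infty$ let $\chi(\xi)=\xi^{1-\alpha}/(1-\alpha)$, or $\chi=\log$ if $\alpha=1$. This function is strictly increasing and strictly concave. By (b) and Jensen's inequality,
\begin{equation}\label{jensen}
\chi(v_J(t))\ \ge\ \chi\Big(\int u_J\,d\Pi_J^t\Big)\ \ge\ \int\chi(u_J)\,d\Pi_J^t .
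\end{equation}
Integrating over $t$ and using (a) gives $M_\alpha(v_J)\ge M_\alpha(u_J)$. Power means with exponent at most one are superadditive on nonnegative functions \cite{hlp}. Therefore
\[
M_\alpha(u)\ \ge\ \sum_J\beta_JM_\alpha(v_J)\ \ge\ \sum_J\beta_JM_\alpha(u_J),
\]
which is (\ref{epi}).

Suppose that equality holds, and that a proper subset $J$ has $\beta_J>0$ and $\cN_\alpha(\phi_J)>0$. Then $\int\chi(u_J)$ is finite, and both steps of (\ref{jensen}) are equalities for almost every $t$. Forward times form a set of positive measure in every neighborhood of $t=0$. At such times, (c) and the first equality force $Q_J(0)=0$. Property (c) and the second equality force $u_J$ to be constant on $(0,\gamma_J(t))$. Letting $t\to0$, we find that $Q_J$ is proportional to $\gamma$. By (\ref{master}), $Q_J$ determines $\nu_J$, and $\nu_J$ determines the $*$-distribution of $\phi_J$. So $\phi_J$ is circular.

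Finally, sums of $*$-free circular operators are circular, and their variances add. This gives equality in (\ref{area}) and (\ref{epi}), and completes the proof.

\medskip
As a concrete case, take the quartic ensemble $V(\sigma)=-2a\sigma+b\sigma^2$ with $a,b>0$, in its annular phase $a^2>2b$. Its integrated density is $\gamma=1-2aQ+2bQ^2$ \cite{fz}. The density grows outward, so the optimal set is an outer shell, and
\[
A(s)=\frac{\pi}{2b}\Big(a-\sqrt{a^2-2bs}\Big).
\]
For a sum of independent matrices of this type, with any couplings in the annular phase, the theorem bounds $A_\phi$ from below by the sum of these functions. In particular, the limiting density of the sum nowhere exceeds $\big(\sum_j\pi/2a_j\big)^{-1}$. No algebraic equation for the sum has to be solved.

\section{An H-Theorem for the Approach to Ginibre's Disk}

Let $d(\phi)$ be the total variation distance between $\mu$ and the uniform distribution on the disk $|z|^2\le\Gamma_2$. Since $\mu$ is supported in this disk,
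\begin{equation}\label{tv}
\Gamma_2\,d(\phi)=\sup_{0\le s\le1}\Big[\Gamma_2\,s-\frac{A_\phi(s)}{\pi}\Big].
\end{equation}
Variances add, so the Area Theorem shows that $\Gamma_2d$ is subadditive. We now apply these results to the central limit theorem of \cite{fz}.

\medskip\noindent
{\bf H-Theorem.} {\it Let $\phi_1,\phi_2,\dots$ be $*$-free, identically distributed, nonzero, bounded $R$-diagonal operators of variance $\Gamma_2$. Let $\Phi_K=K^{-1/2}\sum_{j\le K}\phi_j$. For all $s\in[0,1]$ and $\alpha\in[0,\infty]$, as $K$ increases,
\[
A_{\Phi_K}(s)\uparrow\pi\Gamma_2s,\qquad \cN_\alpha(\Phi_K)\uparrow\pi\Gamma_2,\qquad d(\Phi_K)\downarrow0 .
\]
If $\phi_1$ is not circular and $0<\alpha<\infty$, then $\cN_\alpha(\Phi_{K+1})>\cN_\alpha(\Phi_K)$ whenever $\cN_\alpha(\Phi_K)>0$.}

\medskip
For the monotonicity, apply the Area Theorem to $K+1$ summands, with weight $1/K$ on each subset of size $K$. Both $A$ and $\cN_\alpha$ are multiplied by $|c|^2$ when the operator is multiplied by $c$, so the claims for them follow. The claim for $d$ follows from (\ref{tv}). The cumulants of $\Phi_K$ are positive multiples of those of $\phi_1$. So $\Phi_K$ is circular only if $\phi_1$ is, which gives the strictness.

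To find the limits, write $\hat q(p)=Q_1(1-p)/(1-p)$. For identical summands $p_j=t/K$, and (\ref{add}) gives the known formula \cite{cor}
\begin{equation}\label{flow}
Q_{\Phi_K}(1-t)=(1-t)\,\hat q(t/K).
\end{equation}
Since $\nu_1$ has compact support, $\hat q$ is analytic at $0$. Expanding (\ref{defs}) at large $\omega$ gives
\[
\hat q(p)=\Gamma_2\big[1-\kappa p+O(p^2)\big],\qquad
\kappa=\frac{\Gamma_4}{\Gamma_2^2},\qquad \Gamma_4=\int\sigma^2d\nu_1-2\Gamma_2^2 .
\]
Hence, uniformly in $t$,
\[
u_{\Phi_K}(1-t)=\Gamma_2\Big[1+\frac{\kappa}{K}(1-2t)+O(K^{-2})\Big].
\]
This proves the three limits. For $K\ge2$ there is no hole, by (\ref{flow}), so $u_{\Phi_K}$ has mean exactly $\Gamma_2$. Expanding (\ref{means}) to second order, we also obtain the rate
\begin{equation}\label{rate}
\cN_\alpha(\Phi_K)=\pi\Gamma_2\Big[1-\frac{\alpha\kappa^2}{6K^2}+O(K^{-3})\Big],\qquad 0<\alpha<\infty .
\end{equation}

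As a check, take Haar unitary summands, for which $\hat q=1/(1-p)$ and $\kappa=-1$. Then $u=(1-1/K)/(1-t/K)^2$, and
\[
e^{h(\Phi_K)}=\pi e^2\,(1-1/K)^{2K-1}.
\]
This equals $0$ at $K=1$ and about $0.92\,\pi$ at $K=2$, and it rises to $\pi$ in agreement with (\ref{rate}).

Formula (\ref{flow}) also makes sense for real $K\ge1$ and for any nonnegative, nondecreasing, absolutely continuous $Q_1$ on $[0,1]$. It defines a semigroup. Equations (\ref{v0})--(\ref{total}) apply to it with $p_J=t/K$ and $\theta_J=(1-t)/(K-t)\in[0,1]$. The argument of Section 5 then shows that $\inf_{|E|=s}\int_EQ'$ is nondecreasing in $K$. Up to rescaling, the same flow governs the radii of the roots of random polynomials with independent coefficients under repeated differentiation \cite{cor,hk}. For such profiles this is a nonlinear counterpart of the linear stability found in \cite{os}.

\section*{Appendix: A Note on the Hypotheses of the Area Theorem}

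The inequality (\ref{main}) has no classical analog. Add two independent points, each uniform in the unit disk. The density of the sum is continuous and still reaches $1/\pi$ at the origin. So $A(s)\sim\pi s$ as $s\to0$, whereas (\ref{main}) would require $A(s)\ge2\pi s$.

Nor is it enough that the summands be free and circularly symmetric. Let $X$ be a normal operator whose spectral measure is uniform on the unit disk. Let $C$ be circular of variance one and $*$-free from $X$. Both have $A(1)=\pi$. For $|z|>1$ the operator $(z-X)^{-1}C$ is $R$-diagonal, and by \cite{hl} its squared spectral radius is its variance,
\[
\frac1\pi\int_{|\zeta|<1}\frac{d^2\zeta}{|z-\zeta|^2}=\log\frac{|z|^2}{|z|^2-1}.
\]
This is less than one when $|z|^2>e/(e-1)$, and then $z-X-C$ is invertible. Therefore $A_{X+C}(1)\le\pi e/(e-1)<2\pi$.

This example leaves open a one-sided statement, namely that $A_{X+\phi}\ge A_\phi$ for $R$-diagonal $\phi$ and an arbitrary $*$-free $X$. For circular $\phi$ it follows from the density bound of \cite{zhong}, and for $R$-diagonal $X$ from (\ref{main}). We have not proved it in general.

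\end{document}
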